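# Forward Error of Level-Based ILU($k$) and IC($k$) Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the distance between an ILU($k$) or IC($k$) preconditioner computed in floating-point arithmetic and the one that exact arithmetic gives for the same matrix. The recent bounds of Scott and Tůma make the comparison only with the factorization of a nearby matrix. We prove an entrywise perturbation theorem for incomplete factorizations with any fixed pattern. It yields a scale-invariant condition that excludes breakdown, a deviation bound with the exact incompleteness term and, for IC($k$), a relative error bound for every preconditioned eigenvalue. The bounds involve the comparison matrices of the factors. For M-matrices this costs nothing, and we determine the sensitivity of the preconditioner up to a constant factor for every matrix and every pattern. In general the comparison matrices cannot be replaced by the factors themselves: for each $k$, there are well-conditioned matrices with well-conditioned exact factors, of order logarithmic in the reciprocal of the unit roundoff, on which rounding makes IC($k$) break down.

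**Key words.** level-based incomplete factorization, incomplete Cholesky, forward error, comparison matrix, M-matrix, mixed precision

**MSC codes.** 65F08, 65F35, 65F50, 65G50

## 1. Introduction

The level-based factorizations ILU($k$) and, for symmetric positive definite (SPD) matrices, IC($k$) are standard preconditioners for sparse linear systems $Ax=b$. Their convergence theory concerns the preconditioner $M=LU$ obtained in exact arithmetic. A solver uses the computed preconditioner $\widetilde M$, which may have been formed in single or half precision. We ask when the properties of $M$ carry over to $\widetilde M$.

Scott and Tůma [15] show that $\widetilde M$ is the exact preconditioner of a nearby matrix $\widetilde A$. Their main theorem is
$$\|A\widetilde M^{-1}-I\|_2\le\tilde\eta+\omega ,$$
where $\tilde\eta=\|\widetilde A\widetilde M^{-1}-I\|_2$ and $\omega$ is a rounding term. The quantity $\tilde\eta$ itself depends on the rounding errors, and they leave open its distance from the exact deviation $\eta=\|AM^{-1}-I\|_2$. Their eigenvalue bound for IC($k$) also refers to $\widetilde A$. That bound is absolute, so it gives no information about very small eigenvalues. Both results assume that the computation does not break down.

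Our main results remove these restrictions. In Section 3 we form a nonnegative matrix $T$, proportional to the unit roundoff $u$, from the exact factors and their comparison matrices. Its spectral radius $\tau$ is invariant under diagonal scaling. We prove that if $\tau<1/4$, then the computation does not break down and
$$\widetilde M^{-1}=U^{-1}(I+F)L^{-1},\qquad |F|\le T(I-T)^{-1}(I-4T)^{-1}.$$
No sign or dominance condition on $A$ is needed. We then bound the deviation in terms of $\eta$ in place of $\tilde\eta$. For every M-matrix and every pattern, we show that $\tau$ is of the right size, up to a factor proportional to the largest number of entries in a row or column of the factors.

In Section 4 we deduce that, for IC($k$), every preconditioned eigenvalue has relative error at most $\tau+O(\tau^2)$. For M-matrices, the constant is that of the absolute bound in [15]. We also construct SPD matrices for which $\eta$ stays bounded and $\omega\to0$ as $u\to0$, while $\tilde\eta\to\infty$. The quantities in [15] therefore do not control the forward error in general. Earlier work and notation are collected in Section 2, and Section 5 gives our conclusions.

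## 2. Background and Preliminaries

Assign level $0$ to the diagonal and to the nonzero positions of $A\in\mathbb R^{n\times n}$, and level $\infty$ to the other positions. Elimination with pivot $s$ lowers the level of $(i,j)$ to $\mathrm{lev}(i,s)+\mathrm{lev}(s,j)+1$ if this is smaller. The ILU($k$) pattern $\mathcal S$ consists of the positions of level at most $k$. Our upper bounds hold for any fixed $\mathcal S$ that contains the positions of level $0$, so we suppress $k$ in the notation.

### 2.1. Related work

Existence of the factorization in exact arithmetic was proved for M-matrices by Meijerink and van der Vorst [12], and for H-matrices by Manteuffel [11] and by Varga, Saff and Mehrmann [17]. The technique of comparing an elimination, entry by entry, with one for a comparison matrix comes from this literature. Kershaw [7] shows that incomplete Cholesky can fail for an SPD matrix in exact arithmetic. Stability of the factors and of the triangular solves for model problems is studied in [2, 5]. Schäfer, Sullivan and Owhadi [13] analyse the accuracy of incomplete Cholesky for kernel matrices with special orderings.

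For the complete LU factorization, Barrlund [1] and Sun [16] bound the effect of a perturbation $\Delta$ by reducing to the factorization of a perturbed identity matrix, $I+L^{-1}\Delta U^{-1}$; see also [3, 9] and [6, Thm. 9.15]. We borrow this reduction, and Theorem 3.3 has the form of Sun's componentwise bound. Their results do not apply when fill is discarded, because the discarded fill also changes, by an unknown amount. Lemma 3.1 deals with this change. Demmel [4] gives a scale-invariant condition for complete Cholesky to succeed in floating-point arithmetic.

The closest work is [15], whose results we state below. Practical ways of avoiding breakdown in low precision are developed in [14]. Lister, Mary and Scott [10] prove backward error bounds for incomplete factorizations stored in adaptive precision.

### 2.2. Notation and floating-point model

Absolute values of matrices and inequalities between them are entrywise. We write $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for the vector of ones, and $D_A$ for the diagonal part of $A$. The matrix $B|_{\mathcal S}$ agrees with $B$ on $\mathcal S$ and is zero elsewhere.

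A *factor pair* $(L,U)$ consists of a unit lower triangular $L$ and an upper triangular $U$, both zero outside $\mathcal S$. It is the *incomplete factorization* of $A$ if $(LU)|_{\mathcal S}=A$ and all pivots $u_{ii}$ are nonzero. These conditions determine it uniquely, and we put $M=LU$. Its leading blocks form the incomplete factorization of the corresponding leading block of $A$. We identify an incomplete Cholesky factor $C$ with the pair $L=C\operatorname{diag}(C)^{-1}$, $U=\operatorname{diag}(C)C^T$. A pivot is *admissible* if it is nonzero (ILU) or positive (IC).

We use the standard model of floating-point arithmetic [6], ignoring underflow and overflow. A tilde marks a computed quantity. As in [15], only the factorization is subject to rounding errors. Let $m$ be the largest number of positions in a row of the pattern of $L$ or a column of the pattern of $U$. Put $p=m$ for ILU and $p=m+1$ for IC, and add $1$ to $p$ if $A$ must first be rounded to the working precision. Set
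$$\varepsilon:=pu<1,\qquad \gamma:=\frac{\varepsilon}{1-\varepsilon}.$$

By [15, Lem. 3.1 and §4], if there is no breakdown, then $(\widetilde L,\widetilde U)$ is the incomplete factorization of $\widetilde A=A-\Delta A$, where
$$|\Delta A|\le\gamma\,\bigl(|\widetilde L||\widetilde U|\bigr)\big|_{\mathcal S}.\tag{2.1}$$

We need (2.1) in slightly more generality: *it holds on the leading block of order $r$ as soon as the first $r-1$ computed pivots are admissible.* Indeed, (2.1) is proved by a separate application of [6, Lem. 8.4] at each position, and the $r$th pivot is not used as a divisor within this block. For IC, if the $r$th radicand is not positive, we take the radicand as $\tilde u_{rr}$, and the same lemma applies at position $(r,r)$.

The rounding term in [15, Thm. 3.2] satisfies
$$\omega:=\|\Delta A\,\widetilde M^{-1}\|_2\le\gamma\,\bigl\||\widetilde L||\widetilde U|\bigr\|_2\,\|\widetilde M^{-1}\|_2 .\tag{2.2}$$
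For IC, with eigenvalues in decreasing order, [15, Lem. 4.5] gives
$$\bigl|\lambda_i(\widetilde M^{-1}A)-\lambda_i(\widetilde M^{-1}\widetilde A)\bigr|\le\gamma\,\bigl\||\widetilde C^{-1}||\widetilde C|\bigr\|_2^2 .\tag{2.3}$$

### 2.3. Comparison matrices and scaling

The comparison matrix $\langle B\rangle$ has diagonal entries $|b_{ii}|$ and off-diagonal entries $-|b_{ij}|$. For nonsingular triangular $B$ we have $|B^{-1}|\le\langle B\rangle^{-1}$ [6, Ch. 8].

A matrix $A$ with nonzero diagonal is an *H-matrix* if
$$\rho_J:=\rho\bigl(|I-D_A^{-1}A|\bigr)<1,$$
and then $\langle A\rangle^{-1}\ge0$. It is an *M-matrix* if, in addition, $A=\langle A\rangle$. If $A$ has nonpositive off-diagonal entries and the pivots are positive, the factors equal their comparison matrices. This is also true of the computed factors, since rounding preserves signs.

For a factor pair, write
$$\bar L:=\langle L\rangle,\qquad \bar U:=\langle U\rangle,\qquad \bar D:=\operatorname{diag}(|u_{ii}|),\qquad \bar M:=\bar L\bar U .$$
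For the exact factors of $A$, define
$$T:=\varepsilon\,\bar L^{-1}|L|\,|U|\,\bar U^{-1},\qquad \tau:=\rho(T).\tag{2.4}$$
Since $|L|=2I-\bar L\ge I$ and $|U|=2\bar D-\bar U\ge\bar D$, we have
$$I\le\bar L^{-1}\le\bar L^{-1}|L|\le2\bar L^{-1},\qquad I\le\bar D\bar U^{-1}\le|U|\bar U^{-1}\le2\bar D\bar U^{-1}.$$
It follows that
$$\varepsilon\bar L^{-1}\le T,\qquad \varepsilon\bar D\bar U^{-1}\le T,\qquad \varepsilon\le\tau\le4\varepsilon\,\rho(\bar M^{-1}\bar D).\tag{2.5}$$

If $D_1$ and $D_2$ are positive diagonal matrices, the factors of $D_1AD_2$ are $D_1LD_1^{-1}$ and $D_1UD_2$. Thus $T$ becomes $D_1TD_1^{-1}$, and $\tau$ does not depend on the scaling.

## 3. Forward error analysis of ILU($k$)

### 3.1. Sensitivity of the incomplete factors

A perturbation of $A$ changes $LU$ by a known amount on $\mathcal S$ and by an unknown amount outside $\mathcal S$. The first lemma shows that, on passing to comparison matrices, the unknown part has a favourable sign and can be omitted.

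**Lemma 3.1 (Comparison inequalities).** *Let $(L,U)$ and $(L',U')$ be factor pairs, with arbitrary pivots. Put $A=(LU)|_{\mathcal S}$, $R=A-LU$, $\Delta=(L'U'-LU)|_{\mathcal S}$, and*
$$X=|L'-L|,\qquad Y=|U'-U|,\qquad N=(\bar L-X)(\bar U-Y).$$
*Then*

(i) $\bar M\ge\langle A\rangle+|R|$;

(ii) $N\ge\bar M-|\Delta|$, *that is,* $X\bar U+\bar LY-XY\le|\Delta|$;

(iii) $|L'U'-LU|\le N-\bar M+2|\Delta|$.

*Proof.* Fix $(i,j)$ and let $r=\min(i,j)$. Entry $(i,j)$ of each product is a sum over $s\le r$. In the terms with $s<r$, both entries are off the diagonal.

(i) Let $\sigma_0=\sum_{s<r}|\ell_{is}||u_{sj}|$ and $t_0=\ell_{ir}u_{rj}$. Then $\bar M_{ij}=\sigma_0+|t_0|$ if $i=j$, and $\bar M_{ij}=\sigma_0-|t_0|$ otherwise. On $\mathcal S$ we have $R_{ij}=0$ and $\bigl||t_0|-|a_{ij}|\bigr|\le\sigma_0$. Outside $\mathcal S$ we have $t_0=a_{ij}=0$ and $|R_{ij}|\le\sigma_0$. In both cases (i) follows.

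(ii), (iii) The terms with $s<r$ contribute exactly
$$\sigma=\sum_{s<r}\bigl(x_{is}|u_{sj}|+|\ell_{is}|y_{sj}+x_{is}y_{sj}\bigr)$$
to $(N-\bar M)_{ij}$. They contribute at most $\sigma$ in modulus to $(L'U'-LU)_{ij}$. The term with $s=r$ contributes $-\xi$ to $(N-\bar M)_{ij}$, where
$$\xi=y_{ij}\quad(i\le j),\qquad \xi=x_{ij}\bigl(|u_{jj}|-y_{jj}\bigr)-|\ell_{ij}|y_{jj}\quad(i>j).$$

Let $t=\ell'_{ir}u'_{rj}-\ell_{ir}u_{rj}$. We claim that $\xi\le|t|$. For $i\le j$ this is an equality. For $i>j$ it follows from
$$t=(\ell'_{ij}-\ell_{ij})u'_{jj}+\ell_{ij}(u'_{jj}-u_{jj}),\qquad |u'_{jj}|\ge|u_{jj}|-y_{jj}.$$

If $(i,j)\in\mathcal S$, then $|t|\le|\Delta_{ij}|+\sigma$, so $(N-\bar M)_{ij}=\sigma-\xi\ge-|\Delta_{ij}|$. This is (ii), and adding $2|\Delta_{ij}|$ gives (iii). If $(i,j)\notin\mathcal S$, then $t=\xi=\Delta_{ij}=0$. Hence $(N-\bar M)_{ij}=\sigma\ge|(L'U'-LU)_{ij}|$, which gives both statements. ∎

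**Lemma 3.2 (Triangular majorants).** *Let $P,Q,G$ be nonnegative, with $P$ strictly lower triangular, $Q$ upper triangular and $\rho(G)<1$. Suppose that $P+Q-PQ\le G$. Then $q_{ii}<1$ for all $i$, and*
$$I\le(I-Q)^{-1}(I-P)^{-1}\le(I-G)^{-1}.\tag{3.1}$$
*If $|P_0|\le P$ and $|Q_0|\le Q$, then*
$$\bigl|(I+Q_0)^{-1}(I+P_0)^{-1}-I\bigr|\le G(I-G)^{-1}.\tag{3.2}$$

*Proof.* Let $Z=(I-P)(I-Q)$, so that $Z\ge I-G$, and let $v=(I-G)^{-1}\mathbf 1>0$. Then $Zv\ge\mathbf 1$. Multiplying by $(I-P)^{-1}\ge I$ gives $(I-Q)v\ge\mathbf 1$. Thus $q_{ii}v_i\le(Qv)_i<v_i$, so $q_{ii}<1$ and $\rho(Q)<1$. The Neumann series now gives $Z^{-1}\ge I$.

Multiplying $Z\ge I-G$ by $Z^{-1}$ on the left and by $(I-G)^{-1}$ on the right completes the proof of (3.1). Comparing Neumann series term by term shows that the left-hand side of (3.2) is at most $Z^{-1}-I$, and (3.2) follows. ∎

**Theorem 3.3 (Perturbation of an incomplete factorization).** *Let $(L,U)$ be the incomplete factorization of $A$. Let $\Delta$ be zero outside $\mathcal S$, and put $G=\bar L^{-1}|\Delta|\bar U^{-1}$. If $\rho(G)<1$, then $A+\Delta$ has an incomplete factorization $(L',U')$ with pattern $\mathcal S$. Its pivots satisfy $|u'_{ii}-u_{ii}|<|u_{ii}|$, and*
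$$(L'U')^{-1}=U^{-1}(I+F)L^{-1},\qquad |F|\le G(I-G)^{-1}.$$

*Proof.* Suppose first that the first $n-1$ pivots of $A+\Delta$ are nonzero. Elimination then produces a factor pair with $(L'U')|_{\mathcal S}=A+\Delta$. In the notation of Lemma 3.1, put $P=\bar L^{-1}X$ and $Q=Y\bar U^{-1}$. Multiplying Lemma 3.1(ii) by $\bar L^{-1}\ge0$ on the left and by $\bar U^{-1}\ge0$ on the right gives $P+Q-PQ\le G$.

By Lemma 3.2, $q_{ii}=|u'_{ii}-u_{ii}|/|u_{ii}|<1$, so the last pivot is also nonzero. The matrices
$$P_0=L^{-1}(L'-L),\qquad Q_0=(U'-U)U^{-1}$$
satisfy $|P_0|\le P$, $|Q_0|\le Q$ and $L'U'=L(I+P_0)(I+Q_0)U$. The bound on $F$ is now (3.2).

Because the factors are triangular, a leading block of $G$ is the corresponding matrix for the leading blocks of $A$ and $\Delta$. Its spectral radius is at most $\rho(G)$. Applying the argument to the blocks of order $1,2,\dots,n$ in turn removes the initial assumption. ∎

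The bound holds with equality if $A$ is an M-matrix, $\Delta\le0$ and $\mathcal S$ is the pattern of the complete factorization.

### 3.2. Forward error of the computed preconditioner

The bound (2.1) involves the computed factors. The next theorem eliminates them, so that both its hypothesis and its error bound depend only on $A$, $\mathcal S$ and $u$. Define
$$\phi(z):=\frac{z}{(1-z)(1-4z)}=z+5z^2+21z^3+\cdots .$$
The coefficients are nonnegative, and $\phi(z)\le2z$ for $0\le z\le1/10$.

**Theorem 3.4 (Forward error).** *Suppose that the ILU($k$) or IC($k$) factorization of $A$ exists in exact arithmetic, and let $T$ and $\tau$ be given by (2.4). If $\tau<1/4$, then the floating-point factorization does not break down, every computed pivot has the sign of the exact one, and*
$$\widetilde M^{-1}=U^{-1}(I+F)L^{-1},\qquad |F|\le\phi(T).$$

*Proof.* Leading blocks of $T$ correspond to leading blocks of $A$. By the induction used for Theorem 3.3, we may therefore assume that the first $n-1$ computed pivots are admissible, so that (2.1) holds.

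Let $X=|\widetilde L-L|$, $Y=|\widetilde U-U|$ and $V=X\bar U+\bar LY-XY$. Using Lemma 3.1(ii), then (2.1), and then $|L|=2I-\bar L$ and $|U|=2\bar D-\bar U$, we obtain
$$V\le\gamma\,(|L|+X)(|U|+Y)=\gamma\,\bigl(|L||U|+2X\bar D+2Y-V\bigr).$$
Since $\gamma/(1+\gamma)=\varepsilon$, this rearranges to
$$XU_\varepsilon+L_\varepsilon Y-XY\le\varepsilon|L||U|,\qquad L_\varepsilon:=\bar L-2\varepsilon I,\quad U_\varepsilon:=\bar U-2\varepsilon\bar D.\tag{3.3}$$

By (2.5), $\varepsilon<1/4$. The triangular matrices $2\varepsilon\bar L^{-1}$ and $2\varepsilon\bar D\bar U^{-1}$ have spectral radius $2\varepsilon<1$, so
$$L_\varepsilon^{-1}=(I-2\varepsilon\bar L^{-1})^{-1}\bar L^{-1}\ge\bar L^{-1},\qquad U_\varepsilon^{-1}=\bar U^{-1}(I-2\varepsilon\bar D\bar U^{-1})^{-1}\ge\bar U^{-1}.$$
Put $P=L_\varepsilon^{-1}X$ and $Q=YU_\varepsilon^{-1}$. From (3.3) and (2.5),
$$P+Q-PQ\le(I-2\varepsilon\bar L^{-1})^{-1}\,T\,(I-2\varepsilon\bar D\bar U^{-1})^{-1}\le T(I-2T)^{-2}=:G.$$

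The matrix $G$ is a power series in $T$ with nonnegative coefficients, so $\rho(G)=\tau/(1-2\tau)^2$. The identity $(1-2z)^2-z=(1-z)(1-4z)$ shows that $\rho(G)<1$ and that $G(I-G)^{-1}=\phi(T)$.

Lemma 3.2 gives $q_{ii}<1$, that is, $|\tilde u_{ii}-u_{ii}|<(1-2\varepsilon)|u_{ii}|$. Every computed pivot, including the last, therefore has the correct sign and is admissible. Finally, $|L^{-1}(\widetilde L-L)|\le P$ and $|(\widetilde U-U)U^{-1}|\le Q$, so (3.2) gives $|F|\le\phi(T)$. ∎

### 3.3. Deviation of the computed preconditioner

We now replace $\tilde\eta$ by $\eta$ in the main theorem of [15]. As in that theorem, the rounding term is expressed through the computed factors.

**Theorem 3.5 (Deviation bound with the exact incompleteness term).** *Suppose that the floating-point factorization of $A$ does not break down. Let $\|\cdot\|$ be the $1$-, $2$- or $\infty$-norm, let $W=\langle\widetilde U\rangle^{-1}\langle\widetilde L\rangle^{-1}$, and put*
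$$\bar\omega:=\bigl\||\Delta A|\,W\bigr\|\le\gamma\,\bigl\||\widetilde L||\widetilde U|\bigr\|\,\|W\|,\qquad \beta:=\bigl\||A\widetilde U^{-1}|\,\langle\widetilde L\rangle^{-1}\bigr\|.\tag{3.4}$$
*If $\bar\omega<1$, then the factorization of $A$ exists in exact arithmetic, and $\eta:=\|AM^{-1}-I\|$ satisfies*
$$\Bigl|\,\|A\widetilde M^{-1}-I\|-\eta\,\Bigr|\le\|A\widetilde M^{-1}-AM^{-1}\|\le\frac{\beta\,\bar\omega}{1-\bar\omega}.\tag{3.5}$$
*If $A$ is diagonally dominant by columns, that is, $\mathbf 1^T\langle A\rangle\ge0$, then (3.5) holds in the $1$-norm with $4$ in place of $\beta$.*

*Proof.* The inequality in (3.4) follows from (2.1), and the first inequality in (3.5) is the triangle inequality.

Apply Theorem 3.3 to $\widetilde A$ with the perturbation $\Delta A$. With $\Omega=|\Delta A|W$, we have $G=\langle\widetilde L\rangle^{-1}\Omega\langle\widetilde L\rangle$, so $\rho(G)\le\bar\omega<1$. The exact factorization therefore exists, and its pivots have the signs of the computed ones. Moreover $M^{-1}-\widetilde M^{-1}=\widetilde U^{-1}F\widetilde L^{-1}$ with $|F|\le G(I-G)^{-1}$. Hence
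$$|AM^{-1}-A\widetilde M^{-1}|\le|A\widetilde U^{-1}|\,G(I-G)^{-1}\langle\widetilde L\rangle^{-1}=|A\widetilde U^{-1}|\,\langle\widetilde L\rangle^{-1}\,\Omega(I-\Omega)^{-1},$$
which proves (3.5).

Now let $\mathbf 1^T\langle A\rangle\ge0$. We bound the two factors in
$$AM^{-1}-A\widetilde M^{-1}=AM^{-1}\cdot(\widetilde M-M)\widetilde M^{-1}.$$
Lemma 3.1(i), applied to the exact factors, gives
$$\mathbf 1^T|AM^{-1}-I|\le\mathbf 1^T|R|\bar M^{-1}\le\mathbf 1^T\bigl(\bar M-\langle A\rangle\bigr)\bar M^{-1}\le\mathbf 1^T.$$
Thus $\|AM^{-1}\|_1\le2$.

For the second factor, use Lemma 3.1 with $(\widetilde L,\widetilde U)$ as the first pair and $(L,U)$ as the second. The matrix $\bar M$ of that lemma is then $W^{-1}$. With $P$ and $Q$ as in the proof of Theorem 3.3, we have $N=\langle\widetilde L\rangle(I-P)(I-Q)\langle\widetilde U\rangle$, so (3.1) gives
$$W\le N^{-1}\le W(I-\Omega)^{-1}.$$
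Parts (ii) and (i) of Lemma 3.1 give $N\ge\langle\widetilde A\rangle-|\Delta A|\ge\langle A\rangle-2|\Delta A|$, and so $\mathbf 1^TN\ge-2\cdot\mathbf 1^T|\Delta A|$. By part (iii),
$$\begin{aligned}
\mathbf 1^T|\widetilde M-M|\,W&\le\mathbf 1^T\bigl(N-W^{-1}+2|\Delta A|\bigr)W\\
&=-\mathbf 1^TN(N^{-1}-W)+2\cdot\mathbf 1^T|\Delta A|W\\
&\le2\cdot\mathbf 1^T|\Delta A|N^{-1}\le2\cdot\mathbf 1^T\Omega(I-\Omega)^{-1}.
\end{aligned}$$
Since $|\widetilde M^{-1}|\le W$, the second factor has $1$-norm at most $2\bar\omega/(1-\bar\omega)$. ∎

In the $2$-norm we have $\omega\le\bar\omega$, and so
$$|\tilde\eta-\eta|\le\bar\omega+\frac{\beta\,\bar\omega}{1-\bar\omega}.$$
This answers the question left open in [15]. For an M-matrix with positive computed pivots, $W=\widetilde M^{-1}$, and the bound on $\bar\omega$ in (3.4) is exactly the bound (2.2) on $\omega$.

### 3.4. Interpretation

For H-matrices, $\tau$ can be bounded without computing any factors, uniformly in the level and the ordering.

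**Corollary 3.6 (H-matrices).** *If $A$ is an H-matrix, then for every pattern*
$$\bar M^{-1}\le\langle A\rangle^{-1},\qquad \tau\le\frac{8\varepsilon}{1-\rho_J}.$$
*In particular, Theorem 3.4 applies whenever $32\,pu<1-\rho_J$.*

*Proof.* Apply Theorem 3.3 to $D_A$, whose factors are $I$ and $D_A$, with $\Delta=A-D_A$. Here $\rho(G)=\rho_J<1$. This recovers the existence theorem of [11, 17], with $|u_{ii}-a_{ii}|<|a_{ii}|$. In particular, $\bar D\le2|D_A|$.

By Lemma 3.1(i), $\bar M\ge\langle A\rangle$. Both matrices have nonnegative inverses, so $\bar M^{-1}\le\langle A\rangle^{-1}$. Now use (2.5) and $\rho(\langle A\rangle^{-1}|D_A|)=1/(1-\rho_J)$. ∎

This estimate can be far larger than $\tau$, which depends on the conditioning of the preconditioner and not on that of $A$ (see Section 4.3). For M-matrices, the conditioning of the preconditioner is the correct measure in every instance.

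**Theorem 3.7 (Sharpness for every M-matrix).** *Let $A$ be an M-matrix, let the pattern be arbitrary, and put $\chi=\rho(M^{-1}D_A)$. Then $\tau\le4\varepsilon\chi$. For $0<\delta<1/\chi$, the preconditioner $M'$ of $A-\delta D_A$ exists, and*
$$\exp(\delta\chi/e)\le\frac{\rho(M'^{-1}D_A)}{\rho(M^{-1}D_A)}\le\frac1{1-\delta\chi}.$$

*Proof.* The pivots satisfy $0<u_{ii}\le a_{ii}$, and $\bar M=M$. Thus (2.5) gives $\tau\le4\varepsilon\chi$.

Let $M_z$ be the preconditioner of $A+zD_A$. It exists, with positive pivots, for all $z\ge-\delta$. For $z\ge0$ this is because $A+zD_A$ is an M-matrix. For $z<0$ it follows from Theorem 3.3, in which $\rho(G)=|z|\chi<1$. That theorem also gives
$$0\le M'^{-1}D_A\le(I-\delta M^{-1}D_A)^{-1}M^{-1}D_A,$$
which proves the upper bound.

For the lower bound, call a function of $z\in[-\delta,\infty)$ log-convex if it is identically zero or has a convex logarithm. This class is closed under sums and products, and its members are convex. It contains the reciprocal of every positive concave function. The entries of the factors of $M_z$ on $\mathcal S$ satisfy
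$$u_{jj}=(1+z)a_{jj}-\sum_{s<j}|\ell_{js}||u_{sj}|,$$
$$|u_{ij}|=|a_{ij}|+\sum_{s<i}|\ell_{is}||u_{sj}|\quad(i<j),\qquad |\ell_{ij}|=\frac1{u_{jj}}\Bigl(|a_{ij}|+\sum_{s<j}|\ell_{is}||u_{sj}|\Bigr)\quad(i>j).$$
By induction, the pivots are concave, and their reciprocals and the moduli of the off-diagonal entries are log-convex. The entries of $M_z^{-1}D_A$ are polynomials in these log-convex functions with nonnegative coefficients, so they are log-convex.

Kingman's theorem [8] states that a matrix with log-convex entries has a log-convex spectral radius. Hence $f(z)=\rho(M_z^{-1}D_A)$ is log-convex. For $z>0$, Corollary 3.6 gives
$$f(z)\le\rho\bigl((A+zD_A)^{-1}D_A\bigr)=\frac1{1+z-\rho_J}<\frac1z .$$
Take $z=e/\chi$, so that $\log f(0)-\log f(z)\ge1$. By convexity,
$$\log f(-\delta)-\log f(0)\ge\frac\delta z\bigl(\log f(0)-\log f(z)\bigr)\ge\frac{\delta\chi}e.\qquad∎$$

Taking $\delta=u$, a relative change of one unit roundoff in the diagonal of $A$ already increases $\rho(M^{-1}D_A)$ by a relative amount of at least $\tau/(4ep)$. For matrices of other types, $\bar L^{-1}$ can be much larger than $|L^{-1}|$, and $\tau$ can overestimate the error. Section 4.2 shows that a bound with $|L^{-1}|$ and $|U^{-1}|$ in place of $\bar L^{-1}$ and $\bar U^{-1}$ would nevertheless be false.

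### 3.5. An illustrative example for ILU($k$)

Without diagonal dominance, the factor $\beta$ in (3.5) reflects a real amplification. For small $s>0$, consider ILU(0) for
$$A(d)=\begin{pmatrix}1&-1&0&0\\-1&1+d&-s&-s\\0&-s&3&0\\0&-s&0&3\end{pmatrix}.$$
The matrix $A=A(s^2)$ is a symmetric M-matrix, and $\|M^{-1}\|_2=O(s^{-2})$. If $M(d)$ is the preconditioner of $A(d)$, then
$$\bigl(AM(d)^{-1}\bigr)_{32}=-\frac{s^3}{d\,(3d-s^2)},$$
whose derivative at $d=s^2$ is $5/(4s^3)$. An error $\delta\ll s^2$ in $a_{22}$ thus gives $\bar\omega=O(\delta s^{-2})$, but changes the preconditioned matrix by an amount of order at least $\delta s^{-3}$.

## 4. Incomplete Cholesky factorization IC($k$)

From now on $A$ is SPD, $M=CC^T$ and $\widetilde M=\widetilde C\widetilde C^T$.

### 4.1. Connection to CG convergence

The results of Section 3 compare two preconditioners, so they apply whichever matrix is being preconditioned. In the next corollary one normally takes $B=A$. When a shift is used, $B$ is the original matrix and $A=B+\alpha I$.

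**Corollary 4.1 (Relative error of the preconditioned eigenvalues).** *Let $B$ be SPD. Write $\lambda_i$ and $\tilde\lambda_i$ for the eigenvalues of $M^{-1}B$ and $\widetilde M^{-1}B$, in decreasing order.*

(i) *If IC($k$) exists in exact arithmetic, then $\tau=\varepsilon\,\bigl\|\langle C\rangle^{-1}|C|\bigr\|_2^2$. If $\tau<1/4$, the computation does not break down, and*
$$|\tilde\lambda_i-\lambda_i|\le\phi(\tau)\,\lambda_i,\qquad i=1,\dots,n.$$

(ii) *If the computation does not break down and $\tilde\tau:=\gamma\,\bigl\|\langle\widetilde C\rangle^{-1}|\widetilde C|\bigr\|_2^2<1$, then IC($k$) exists in exact arithmetic, and*
$$|\tilde\lambda_i-\lambda_i|\le\frac{\tilde\tau}{1-\tilde\tau}\,\tilde\lambda_i,\qquad i=1,\dots,n.$$

*Proof.* (i) Let $D=\operatorname{diag}(C)$ and $H=\langle C\rangle^{-1}|C|$. Then $D^{-1}TD=\varepsilon HH^T$, which gives the formula for $\tau$. By Theorem 3.4, the symmetric matrix
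$$E:=C^T\widetilde M^{-1}C-I=D^{-1}FD$$
satisfies $|E|\le\phi(\varepsilon HH^T)$, so $\|E\|_2\le\phi(\tau)$. Therefore, for all $x$,
$$\bigl|x^T\widetilde M^{-1}x-x^TM^{-1}x\bigr|\le\phi(\tau)\,x^TM^{-1}x.\tag{4.1}$$
Apply the Courant–Fischer theorem to $B^{1/2}\widetilde M^{-1}B^{1/2}$ and $B^{1/2}M^{-1}B^{1/2}$.

(ii) Apply Theorem 3.3 to $\widetilde A$ with the perturbation $\Delta A$. Let $\widetilde D$ and $\widetilde H$ be formed from $\widetilde C$ as $D$ and $H$ were from $C$. By (2.1), $\widetilde D^{-1}G\widetilde D\le\gamma\widetilde H\widetilde H^T$, and the last matrix has $2$-norm $\tilde\tau<1$. The exact pivots are therefore positive, and
$$\|\widetilde C^TM^{-1}\widetilde C-I\|_2\le\frac{\tilde\tau}{1-\tilde\tau}.$$
Conclude as in (i). ∎

If $\phi(\tau)<1$, rounding multiplies the condition number that governs the conjugate gradient (CG) method by at most $(1+\phi(\tau))/(1-\phi(\tau))$, however ill conditioned $B$ is. Part (ii) is cheap to check: $\tilde\tau\le\gamma\|\widetilde H\widetilde H^T\mathbf 1\|_\infty$, which needs two triangular solves and two sparse products.

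For an M-matrix, $\tilde\tau$ equals the right-hand side of (2.3). To first order, the same number thus bounds a relative error in place of an absolute one, and it does so for $A$ in place of $\widetilde A$.

### 4.2. Amplification of rounding errors for general SPD matrices

We now show that the quantities in (2.2) and (2.3) do not control the forward error for general SPD matrices, at any level of fill.

**Theorem 4.2 (Exponential amplification).** *For every $k\ge0$ there is a constant $c_k$ with the following property. Consider binary arithmetic with rounding to nearest and $u\le1/c_k$, in which the updates to each entry are subtracted one at a time in pivot order. Let $\zeta$ be $0$ or a power of $4$ in $[8u,1]$. Then there is an SPD matrix $A$ of floating-point numbers, with $n\le c_k\log(1/u)$ and $m\le2k+5$, such that:*

(i) *IC($k$) exists in exact arithmetic, and the $1$-, $2$- and $\infty$-norms of $A$, $A^{-1}$, $C$ and $C^{-1}$ are at most $c_k$;*

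(ii) *if $\zeta=0$, the floating-point factorization breaks down;*

(iii) *if $\zeta>0$, it does not break down, the right-hand sides of (2.2) and (2.3) are at most $c_ku/\zeta$, and $\lambda_{\max}(\widetilde M^{-1}A)\ge1/(c_k\zeta)$.*

*Proof.* *Step 1: a pivot recurrence with an unstable fixed point.* Let
$$K=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad\text{so that } K^2=0.$$
For $0\le\delta\le1$ and $r\ge3$, let $A_\delta$ be the symmetric block tridiagonal matrix with subdiagonal blocks $K$ and diagonal blocks $a_tI_2$, $0\le t\le r$, where
$$a_0=4+\delta,\qquad a_1=\tfrac32,\qquad a_2=\dots=a_{r-1}=3,\qquad a_r=2+\zeta .$$
We have $K=2fg^T$ with $f=(1,-1)^T/\sqrt2$ and $g=(1,1)^T/\sqrt2$. Using the basis $f,g$ in each block turns $A_\delta$ into the direct sum of $a_0$, $a_r$ and the matrices
$$\begin{pmatrix}a_t&2\\2&a_{t+1}\end{pmatrix},\qquad 0\le t<r.$$
Each of these is SPD, with determinant divided by trace at least $1/9$. The spectrum of $A_\delta$ therefore lies in $[1/9,7]$.

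The graph of $A_\delta$ is bipartite, so IC(0) updates only diagonal entries. Both pivots in block $t$ equal $d_t$, where
$$d_0=a_0,\qquad d_{t+1}=a_{t+1}-2/d_t .$$
If the pivots are positive, the factor is $C_\delta=(I+J)\Pi^{1/2}$. Here $\Pi$ is the diagonal matrix of pivots, and $J$ has the blocks $K/d_t$ on its subdiagonal. Since $J^2=0$,
$$C_\delta^{-1}=\Pi^{-1/2}(I-J).\tag{4.2}$$

For $\delta=0$, the sequence $d_t$ is $4,1,1,\dots,1,\zeta$. For $\delta>0$, put $z_t=(d_t-1)/(2-d_t)$. Then $z_1=\delta/(8+\delta)$, and the recurrence $d_{t+1}=3-2/d_t$ becomes $z_{t+1}=2z_t$. Thus
$$d_t=\frac{1+2z_t}{1+z_t}\in(1,2),\qquad 1\le t\le r-1.$$
Choose $r$ to be the least integer with $2^{r-2}\delta\ge8+\delta$. Then $z_{r-1}\ge1$, so $d_{r-1}\ge3/2$ and $d_r\ge2/3$. All pivots lie in $[2/3,5]$. By (4.2), the norms of $C_\delta$ and $C_\delta^{-1}$ are bounded by an absolute constant. So are those of $A_\delta$ and $A_\delta^{-1}$, by the direct sum decomposition.

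*Step 2: the choice of $\delta$.* Let $h$ be the distance from $4+2k$ to the next larger floating-point number. It is a power of $2$, and $4u\le h\le1$ for small $u$. If $h$ is a power of $4$, let $b=\frac34\sqrt h$. Otherwise let $b=\frac58\sqrt{2h}$. In either case $b$ and $b^2$ are floating-point numbers. Set $\delta=h-b^2$, which is $7h/16$ or $7h/32$. Then
$$\tfrac78u\le\delta<\tfrac12h,\qquad r=O(\log(1/u)).$$

*Step 3: the matrix for level $k$.* For each of the two vertices $i$ of block $0$, add a vertex $q_i$. If $k\ge1$, then for each edge $\{i,j\}$ of $A_\delta$, with $i<j$, add $k$ vertices $v_1,\dots,v_k$. Number the $q_i$ first, then the vertices $v_1,\dots,v_k$ of each edge in turn, and then the old vertices.

Let $\Lambda$ be unit lower triangular, with the following off-diagonal entries and no others:

- column $q_i$ has $b$ in row $i$;
- column $v_s$, for $s<k$, has $-1$ in rows $v_{s+1}$ and $i$;
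- column $v_k$ has $-1$ in row $i$ and $(A_\delta)_{ij}$ in row $j$.

The absolute row and column sums of $\Lambda-I$ are at most $2k+2$, and $(\Lambda-I)^{k+2}=0$. The norms of $\Lambda$ and $\Lambda^{-1}$ are thus bounded in terms of $k$. Define the SPD matrix
$$A=\Lambda\operatorname{diag}(I,A_\delta)\Lambda^T,$$
which has order $2r+4+4kr$.

For $k\ge1$, the entries of $A$ in positions $(i,j)$ and $(i,v_s)$, $s\ge2$, cancel to zero. Each old edge is therefore replaced by the path $i,v_1,\dots,v_k,j$. The diagonal entries in block $0$ equal $4+\delta+2k+b^2=4+2k+h$. Every other entry is $b$, $2+\zeta$, $4+\zeta$, or a multiple of $1/2$ of modulus at most $2k+5$. All entries are floating-point numbers when $u$ is small.

By the level rule, $(i,v_s)$ has level $s-1$ and each old edge has level $k$. Eliminating an old vertex creates fill only between the two vertices of the next block. This fill has level $2k+1$ and is discarded. The IC($k$) pattern is thus the union of the patterns of $\Lambda$, $\Lambda^T$ and $\operatorname{diag}(I,A_\delta)$, and $m\le2k+5$. The exact factor is
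$$C=\Lambda\operatorname{diag}(I,C_\delta),$$
because this matrix has the required pattern and $CC^T-A=\operatorname{diag}(0,C_\delta C_\delta^T-A_\delta)$ vanishes on that pattern. This proves (i).

*Step 4: the floating-point run.* The first update of each diagonal entry in block $0$ gives
$$\mathrm{fl}(4+2k+h-b^2)=\mathrm{fl}(4+2k+\delta)=4+2k,$$
since $0<\delta<h/2$. From then on, the computation follows the exact elimination for $\delta=0$ with the same $r$. Every number it produces is a multiple of $1/4$ of modulus at most $2k+5$, or $\zeta$ plus an integer between $0$ and $4$, or $\sqrt\zeta$. No further rounding errors occur.

The pivots in the last block are therefore $\zeta$, which proves (ii). If $\zeta>0$, then $\widetilde C=\Lambda\operatorname{diag}(I,C_0)$. The norms of $\widetilde C$ are bounded in terms of $k$. By (4.2), those of $\widetilde C^{-1}$ are at most $\zeta^{-1/2}$ times a constant depending on $k$. This bounds the right-hand sides of (2.2) and (2.3). Finally, the last diagonal entry of $\widetilde C^{-1}$ is $\zeta^{-1/2}$, so
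$$\lambda_{\max}(\widetilde M^{-1}A)\ge\lambda_{\min}(A)\,\|\widetilde C^{-1}\|_2^2\ge\lambda_{\min}(A)/\zeta.\qquad∎$$

Take $\zeta$ of order $\sqrt u$ and let $u\to0$. Then $\eta$ stays bounded, and the bounds (2.2) and (2.3) tend to zero. However, $\|A\widetilde M^{-1}-I\|_2\ge\lambda_{\max}(\widetilde M^{-1}A)-1$ tends to infinity, and so does $\tilde\eta$. Since $n=O(\log(1/u))$, multiplying the bounds by a polynomial in $n$ does not make them valid as forward error bounds.

The exponential rate is the worst possible for bounded factors. If $|\ell_{ij}|\le c$ and $|u_{ij}|\le c|u_{jj}|$ for $i\ne j$, then $\|\bar L^{-1}\|_\infty$ and $\|\bar D\bar U^{-1}\|_\infty$ are at most $(1+c)^{n-1}$. By (2.5), $\tau\le4\varepsilon(1+c)^{2n-2}$. Theorem 3.4 then shows that $O(n)$ bits of precision always suffice, while Theorem 4.2 shows that a number of bits proportional to $n$ can be needed.

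### 4.3. Illustrative examples for IC($k$)

*The five-point Laplacian.* Consider IC(0) on a rectangular grid of any size, with the natural ordering, diagonal entries $4$ and off-diagonal entries $-1$. Each pivot $d_i$ is $4$ minus the reciprocals of at most two earlier pivots, so $d_i\ge2+\sqrt2$ by induction.

We have $\langle C\rangle^{-1}|C|=(I-Z)^{-1}(I+Z)$, where $Z$ has at most two entries $(d_id_j)^{-1/2}$ in each row and column. Hence $\|Z\|_2\le2-\sqrt2$ and, with $p\le4$,
$$\tau\le4u\,(1+2\sqrt2)^2<59u .$$
In half precision, $u=2^{-11}$ and $\phi(\tau)<0.034$. Every preconditioned eigenvalue is therefore within $3.4\%$ of its exact value, on every grid. The smallest eigenvalue tends to zero as the grid is refined, so (2.3) gives no information about it on fine grids.

Agreement of this kind appears in the experiments of [15, §4.4]. For `msc01050` with $k=0$, the reported smallest eigenvalue is $2.82\times10^{-13}$ in both double and half precision. We have not evaluated $\tau$ for their test matrices.

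*Breakdown caused by rounding alone.* With $k=0$ and $\zeta=0$, the construction in Theorem 4.2 gives $n=34$ in half precision and $n=118$ in double precision. In both cases $\kappa_2(A)<80$, the entries of $A$ are stored exactly, and every exact pivot lies in $[2/3,5]$. The computed factorization meets a zero pivot.

## 5. Conclusions

We have compared the computed ILU($k$) and IC($k$) preconditioners with the exact preconditioners of the same matrix. The comparison is governed by $\tau$, a scale-invariant quantity formed from the factors and their comparison matrices.

*Nonsymmetric problems (ILU($k$)).* If $\tau<1/4$, rounding cannot cause breakdown, and the relative error in the preconditioner is bounded entrywise by $T+O(T^2)$. The deviation can be bounded in terms of the exact $\eta$, with an absolute constant in the $1$-norm for matrices that are diagonally dominant by columns. For every M-matrix and every pattern, the sensitivity is of order $\rho(M^{-1}D_A)$. These results do not by themselves predict GMRES iteration counts.

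*SPD problems (IC($k$)).* Every preconditioned eigenvalue has relative error at most $\phi(\tau)$, with or without a shift. Outside the class of M-matrices, $\tau$ may be pessimistic, but it cannot be replaced by condition numbers of $A$ and of its incomplete factor. It remains open to find a wider class of matrices for which those condition numbers suffice.
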